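\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{The Noise Threshold of Ant-Inspired Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Musco, Su, and Lynch showed that anonymous agents walking randomly on a two-dimensional torus can estimate their density $d$ from collisions almost as quickly as by independent sampling. They asked how robust this is to missed and spurious collisions.

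We determine how much noise their result can withstand. Suppose that each collision is detected with a fixed, known probability $q$, and that spurious collisions arrive at a known Poisson rate $\eta$. For $d$ and $\eta$ below small constants and $d\le\epsilon\le 1/5$, the optimal number of rounds for obtaining a $(1\pm\epsilon)$ estimate with probability $2/3$, on tori with at least as many nodes as rounds, is of order
\[
\frac{\ln(1/d)}{d\epsilon^2}\cdot\left(\frac1d\right)^{\Theta\left(\eta^{q/\pi}/\ln(1/\eta)\right)}.
\]
The lower bound holds for every estimator. In particular, noise costs only a constant factor exactly when $\eta=O\big((\ln\ln(1/d)/\ln(1/d))^{\pi/q}\big)$. At this rate only a $d^{1-o(1)}$ fraction of the reported collisions are real, and independent sampling needs $d^{-2+o(1)}$ rounds for constant $\epsilon$.

This robustness comes from repeat collisions, which are the main obstacle when there is no noise. As a consequence, for sufficiently small constant $\eta$ and $d\to0$, estimation on the two-dimensional torus is polynomially faster than on large complete graphs, expanders, hypercubes, rings, and tori of higher dimension.
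\end{abstract}

\section{Introduction}\label{sec:intro}

Ants judge how crowded a place is from how often they meet one another, for instance when deciding whether a new nest has attracted a quorum \cite{Pra05}. Musco, Su, and Lynch \cite{MSL17} modeled this with anonymous agents that walk randomly on a two-dimensional torus and count collisions. They proved that after $O(\ln^2(1/d\epsilon)/(d\epsilon^2))$ rounds, an agent's encounter rate is within a $(1\pm\epsilon)$ factor of the density $d$ with constant probability. Their benchmark is the complete graph, where rounds are independent samples and $O(1/(d\epsilon^2))$ of them suffice. The torus falls slightly behind because two agents that have met once tend to meet again.

That analysis assumes a perfect sensor. Section 6.1 of \cite{MSL17} asks what happens if some collisions go unnoticed and others are reported without having occurred. We answer this question with a lower bound for all estimators and a matching algorithm.

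\subsection{Density Estimation with Spurious Collisions}

Let true collisions be detected with probability $q$, and let spurious ones occur at rate $\eta$ per round. An agent can subtract $\eta$ from its encounter rate and divide by $q$. After $t$ rounds this estimate has variance at least $\eta/t$, so its standard deviation exceeds $\epsilon d$ until $t\ge\eta/(d\epsilon)^2$. On a large complete graph no estimator does better, up to a constant factor (Section \ref{sec:other}). A constant noise rate thus turns a linear dependence on $1/d$ into a quadratic one.

On the torus there is more information. Real collisions come in bursts, and a long enough burst is unlikely to be produced by noise. The following informal calculation, for $q=1$, suggests how useful this is. The gap $g$ between two meetings of the same pair of agents satisfies $\Pr[\ln g>x]\approx\pi/x$. Each collision in a burst adds about $\ln(1/\eta)$ to the log-likelihood ratio against noise, and each gap subtracts about $\ln g$. A run of $k$ collisions therefore carries evidence roughly $k\ln(1/\eta)-\pi k\ln k$, which grows until $k$ is of order $\eta^{-1/\pi}$. The true answer differs from this by a factor $\ln(1/\eta)$, because an estimator may skip over the unfavorable parts of a run.

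\subsection{Our Contributions}

Let $\theta=\eta^{q/\pi}/\ln(1/\eta)$. For fixed $q$, small $\eta$ and $d$, and $d\le\epsilon\le1/5$, we show that the optimal number of rounds is of order $\epsilon^{-2}d^{-1-\Theta(\theta)}\ln(1/d)$ (Theorem \ref{thm:main}). Here the success probability is $2/3$, the agent knows $q$ and $\eta$, and, as in \cite{MSL17}, the number of rounds does not exceed the number of nodes. There are three consequences.
\begin{itemize}
\item The near-linear running time of \cite{MSL17} cannot be extended to any constant noise rate, by any estimator.
\item It can be extended to noise rates that are inverse polylogarithmic in $1/d$. The largest rate that costs only a constant factor is of order $(\ln\ln(1/d)/\ln(1/d))^{\pi/q}$ (Corollary \ref{cor:threshold}).
\item Noise reverses the role of local mixing. In \cite{MSL17}, a regular graph matches independent sampling when the sum $B(t)$ of its re-collision probability bounds is $O(1)$. At a small enough constant noise rate, every such graph is polynomially slower than the two-dimensional torus (Theorem \ref{thm:other}).
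\end{itemize}

We know of no earlier bounds for this noisy model. The closest work concerns detecting a single renewal process hidden in coin tosses, studied by Harris and Keane \cite{HK97} and by Levin, Pemantle, and Peres \cite{LPP01}. As they do, we bound a second moment through the intersection of two renewal sets. We must also truncate it, which leads to a partition function similar to that for pinning a renewal on a quenched renewal \cite{AB18}. Separating diffusing particles from background by their time correlations is an old idea in fluorescence spectroscopy \cite{Kop74}. Without noise, the effective sample size $t/\ln t$ for planar walks observed at a fixed site goes back to Cox and Griffeath \cite{CG84}.

Technically, both of our bounds reduce to one optimization problem, which we solve exactly. It obeys a version of the recursion that Derrida and Retaux \cite{DR14} introduced as a model of pinning at strong disorder. Hu, Mallein, and Pain \cite{HMP20} studied a continuous-time version, which preserves mixtures of an atom and an exponential law. We use the same family, with a branching rate that varies in time. To pass from partition functions to maxima we adapt the perturbation argument of Hazan and Jaakkola \cite{HJ12}. We prove the versions that we need.

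\subsection{Road Map}
\begin{description}
\item Section \ref{sec:model} defines the noisy model.
\item Section \ref{sec:main} states the algorithm and proves the matching bounds on the two-dimensional torus.
\item Section \ref{sec:other} gives lower bounds for other regular graphs.
\item Section \ref{sec:future} lists what remains open.
\end{description}

\section{Theoretical Model for Noisy Density Estimation}\label{sec:model}

Movement is as in \cite{MSL17}. An \emph{observer} and $n$ other agents start at independent uniform nodes of a regular graph with $A$ nodes. In every round each of them moves independently to a uniformly random neighbor. Unless we say otherwise, the graph is the $\sqrt A\times\sqrt A$ torus. We write $\cW=(\cW_r)$ for the observer's path.

At the end of round $r$, each other agent at $\cW_r$ is \emph{detected} independently with probability $q\in(0,1]$. The sensor reports
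\[
Y_r=(\text{number of agents detected in round } r)+\xi_r,
\]
where the $\xi_r$ are Poisson with mean $\eta$, independent of each other and of everything else. Our algorithm only checks whether $Y_r\ge1$, so all results also hold for a sensor that reports just this bit.

\subsection{The Density Estimation Problem}

A \emph{$t$-round estimator} is any function, possibly randomized, of $Y_1,\dots,Y_t$ and the observer's steps. It may depend on $q$ and $\eta$. We call it \emph{$(d,\epsilon)$-accurate} on a graph if, for every $n$ with $n/A\in[d/2,2d]$, its output lies in $[(1-\epsilon)n/A,(1+\epsilon)n/A]$ with probability at least $2/3$. Our lower bounds allow the estimator to know the graph, $d$, and $\epsilon$.

Throughout,
\[
b=\frac{\pi}{q},\qquad L=\ln\frac1\eta,\qquad D=\ln\frac1d,\qquad \theta=\frac{e^{-L/b}}{L}=\frac{\eta^{q/\pi}}{\ln(1/\eta)} .
\]
The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in asymptotic notation, depend only on $q$.

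\section{Burst-Based Density Estimation}\label{sec:main}

For an integer $g\ge1$ let $\kappa(g)=\ln(4g)+2\ln(1+\ln g)$. This function is increasing, and $\sum_{g\ge1}e^{-\kappa(g)}\le1/2$ by comparison with an integral. For a nonempty set of rounds $T=\{r_1<\dots<r_k\}$, define
\[
\score(T)=kL-\sum_{i<k}\kappa(r_{i+1}-r_i).
\]
Call $T$ a \emph{burst} if $\score(T)\ge2\ln t$. Algorithm \ref{alg:burst} cuts time into windows and flags those in which it sees a burst. To convert the fraction of flagged windows into a density, it uses a calibration function $f$. Here $f(\sigma)$ is the probability that a window is flagged when the observer walks on $\mathbb Z^2$ and each node initially holds an independent Poisson$(\sigma)$ number of other agents. This function depends only on $t$, $q$, and $\eta$.

\begin{algorithm}[H]
\caption{Burst-Based Density Estimation}\label{alg:burst}
\begin{algorithmic}
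\State $w:=\lceil t^{1/20}\rceil$, \ $K:=\lfloor t/w\rfloor$, \ $N:=0$
\For{$i=1,\dots,K$}
\State Walk randomly for $w$ rounds, recording those rounds $r$ with $Y_r\ge1$.
\If{some subset of these rounds is a burst}
\State $N:=N+1$ \Comment{Window $i$ is flagged.}
\EndIf
\EndFor
\State \Return $\tilde d=\inf\{\sigma\ge0: f(\sigma)\ge N/K\}$
\end{algorithmic}
\end{algorithm}

The highest score in a window can be found by dynamic programming over the last chosen round.

\subsection{Matching Upper and Lower Bounds}

\begin{theorem}[Round Complexity with Noise]\label{thm:main}
For every $q\in(0,1]$ there are $c,C,\eta_0,d_0>0$ such that the following hold whenever $0<\eta\le\eta_0$, $0<d\le d_0$, and $0<\epsilon\le1/5$.
\begin{enumerate}
\item[(a)] Let $A\ge100/(d\epsilon^2)$ and $t\le A$. If some $t$-round estimator is $(d,\epsilon)$-accurate on the two-dimensional torus with $A$ nodes, then
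\[
t\ge c\cdot\frac{\ln(1/d)}{\epsilon^2\,d^{1+c\theta}}.
\]
\item[(b)] Let $\epsilon\ge d$. With
\[
t=\left\lceil C\cdot\frac{\ln(1/d)}{\epsilon^2\,d^{1+C\theta}}\right\rceil,
\]
Algorithm \ref{alg:burst} is $(d,\epsilon)$-accurate on every two-dimensional torus with $A\ge t$ nodes.
\end{enumerate}
\end{theorem}

\noindent\textbf{Theorem \ref{thm:main} Proof Outline.}
\begin{enumerate}
\item Lemma \ref{lem:gaps} replaces the logarithms of the gaps between detections of one agent by Pareto variables, with bounded additive error.
\item Lemma \ref{lem:game} solves an idealized version of the search for the highest score. The quantity $\theta$ arises here.
\item Lemma \ref{lem:info} bounds what any estimator can learn by a sum over subsets of one agent's detections. Lemma \ref{lem:J} bounds this sum using the idealized problem. This gives (a).
\item Lemmas \ref{lem:good} and \ref{lem:flag} use the idealized problem to show that real agents often produce bursts. A variance bound (Lemma \ref{lem:var}) then gives (b).
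\end{enumerate}
In both parts $A\ge1/d_0$, so we assume in this section that $A$ exceeds a large constant.

\subsection{A Re-collision Time Bound}

Let $p_m(v,v')$ be the $m$-step transition probability of one agent, and let $\beta(m)=\max_{v,v'}p_m(v,v')$. On $\mathbb Z^2$ we have the standard estimates $p_{2m}(0,0)=1/(\pi m)+O(m^{-2})$ and $p_m(0,v)\le (C/m)e^{-|v|^2/(Cm)}$. Summing the latter over the nonzero points of $\sqrt A\,\mathbb Z^2$ gives $O(1/A)$. So on the torus, for $1\le m\le2A$,
\begin{equation}\label{eq:heat}
p_{2m}(0,0)=\frac1{\pi m}+O\Big(\frac1{m^2}+\frac1A\Big),\qquad \beta(m)\le\frac{C_1}{m},
\end{equation}
where $C_1\ge1$. The second bound follows from $\beta(m)=O(1/(m+1)+1/A)$ \cite[Lemma 9]{MSL17}.

Fix one agent other than the observer. Its position relative to the observer is a random walk started from the uniform distribution. Hence, when we do not condition on $\cW$, the rounds in which it is detected form a delayed renewal process, which we continue beyond round $t$. Each round is a detection with probability $q/A$. Given a detection, there is another one $m\ge1$ rounds later with probability $u_m=q\,p_{2m}(0,0)$. Put $u_0=1$. By \eqref{eq:heat},
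\begin{equation}\label{eq:green}
G(m):=\sum_{j=0}^m u_j=\frac{\ln m}{b}+O(1)\qquad(1\le m\le 2A).
\end{equation}
Let $g_1,g_2,\dots$ be the i.i.d.\ gaps between detections. The next lemma adapts the classical estimate for planar return times \cite{ET60}.

\begin{lemma}[Logarithmic Gaps Are Nearly Pareto]\label{lem:gaps}
\leavevmode
\begin{enumerate}
\item[(i)] The agent is detected during a given interval of $m\le A$ rounds with probability $\Theta\big(m/(A\ln 2m)\big)$.
\item[(ii)] There are a constant $C_0$ and variables $X_i$ such that the pairs $(g_i,X_i)$ are i.i.d., $\Pr[X_i>x]=b/x$ for $x\ge b$, and $|X_i-\ln g_i|\le C_0$ whenever $g_i\le A$ or $X_i<\ln A-C_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar F(m)=\Pr[g_1>m]$. Decomposing by the last renewal up to time $M$ gives $\sum_{j=0}^Mu_j\bar F(M-j)=1$. Let $1\le m\le A$. Taking $M=m$ gives $\bar F(m)\le1/G(m)$, and therefore $\sum_{i=0}^{m-1}\bar F(i)\le Cm/\ln 2m$. Taking $M=2m$ gives
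\[
1\le G(m)\bar F(m)+\frac Cm\sum_{i=0}^{m-1}\bar F(i)\le G(m)\bar F(m)+\frac{C}{\ln 2m}.
\]
Thus $1/\bar F(m)=G(m)+O(1)$ once $m$ exceeds a constant, and then for smaller $m$ by monotonicity. That is,
\begin{equation}\label{eq:tail}
b/\bar F(m)=\ln m+O(1)\qquad(1\le m\le A).
\end{equation}
Decomposing by the last detection in the interval, the probability in (i) equals $(q/A)\sum_{i=0}^{m-1}\bar F(i)$. This proves (i).

For (ii), take $U$ uniform on $(0,1)$, and set $X=b/U$ and $g=\min\{m:\bar F(m)<U\}$. These have the required laws, and $b/\bar F(g-1)\le X<b/\bar F(g)$. By \eqref{eq:tail}, $g\le A$ implies $|X-\ln g|\le C_0$, and $g>A$ implies $X\ge\ln A-C_0$.
\end{proof}

We call $X_i$ the \emph{barrier} between detections $i$ and $i+1$. Cutting the sequence of detections at every barrier higher than $x$ divides it into \emph{$x$-blocks}. Up to shifts in time these are i.i.d., and they are independent of the barriers that separate them. The size of an $x$-block is geometric with mean $x/b$.

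\subsection{An Exactly Solvable Selection Problem}

The \emph{selection problem} with parameters $y,h>0$ has sites $1,2,\dots$. Site $i$ carries a reward $R_i=y+h\zeta_i$, where $\zeta_i$ is exponential with mean $1$. Between sites $i$ and $i+1$ is a barrier $X_i$ with $\Pr[X_i>x]=y/x$ for $x\ge y$. All these variables are independent.

The \emph{cost} of a finite nonempty set of sites is the sum, over its consecutive pairs of elements, of the highest barrier between the two. Its \emph{value} is its total reward minus its cost. For $x\ge y$, define $x$-blocks as above, and let $V_x$ be the largest value of a nonempty subset of the first $x$-block.

\begin{lemma}[Exact Solution]\label{lem:game}
Let $\vartheta=e^{-h/y}/h$. For $x\ge y$ define $\alpha=\alpha(x)\in(0,h/y]$, $\ell$, and $s$ by
\[
\int_\alpha^{h/y}\frac{e^{-v}}{v}\,dv=\vartheta(x-y),\qquad \ell=\vartheta e^{\alpha},\qquad s=x\ell\alpha .
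\]
Then $\alpha/(\alpha+1)\le s\le1$, and $\Pr[V_x>z]=s\,e^{-\ell(z-x)}$ for all $z\ge x$.
\end{lemma}
\begin{proof}
Since $\vartheta y=e^{-h/y}/(h/y)$, we have $\vartheta x=\int_\alpha^\infty e^{-v}/\min(v,h/y)\,dv$. Using Jensen's inequality for the lower bound,
\begin{equation}\label{eq:alpha}
\frac{e^{-\alpha}}{\alpha+1}\le\vartheta x\le\frac{e^{-\alpha}}{\alpha}.
\end{equation}
This gives the bounds on $s$.

Next we derive an equation for the law of $Q_x=(V_x-x)_+$. Let $\nu(dv)=y\,dv/v^2$ be the barrier law. The internal barriers of the first $x$-block form a sequence $(x_1,\dots,x_k)\in[y,x]^k$, $k\ge0$, with law $(y/x)\prod_i\nu(dx_i)$. With probability $y/x$ the block is a single site. Otherwise, split it at its highest barrier $v$. Summing the product weight over all sequences to the left of this barrier gives $v/y$ times the law of a $v$-block, and the same holds on the right. So $v$ has density $(y/x)(y/v^2)(v/y)^2=1/x$ on $(y,x)$, and given $v$ the two sides are independent $v$-blocks.

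Let $V',V''$ be the largest values on the two sides. Any link from one side to the other costs exactly $v$. Hence $V_x=\max(V',V'',V'+V''-v)$, which implies $(V_x-v)_+=(V'-v)_++(V''-v)_+$. Writing $Q'_v$ for an independent copy of $Q_v$, we get for $z\ge x$
\begin{equation}\label{eq:integral}
x\,\Pr[Q_x>z-x]=y\,e^{-(z-y)/h}+\int_y^x\Pr[Q_v+Q_v'>z-v]\,dv .
\end{equation}
At most one family of laws on $[0,\infty)$ solves \eqref{eq:integral}. Indeed, the Kolmogorov distance $\delta(x)$ between two solutions satisfies $x\delta(x)\le2\int_y^x\delta(v)\,dv$, so it vanishes by Gr\"onwall's inequality.

It remains to check that the claimed laws solve \eqref{eq:integral}. At $x=y$ we have $s=1$ and $\ell=1/h$, as required. Differentiating the definitions gives $\alpha'=-\alpha\ell=-s/x$, and then
\[
x\ell'=-s\ell,\qquad xs'=s(1-s-x\ell).
\]
Therefore, for fixed $z>x$,
\[
\frac{\partial}{\partial x}\Big[xs\,e^{-\ell(z-x)}\Big]=\Big[2s(1-s)+s^2\big(1+\ell(z-x)\big)\Big]e^{-\ell(z-x)} .
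\]
The right side is the probability that the sum of two independent variables exceeds $z-x$, when each is $0$ with probability $1-s$ and is otherwise exponential with rate $\ell$. Integrating gives \eqref{eq:integral}.
\end{proof}

The solution changes character when $x$ is of order $1/\vartheta$. We need one consequence on each side.

\begin{corollary}\label{cor:game}
\leavevmode
\begin{enumerate}
\item[(i)] If $\vartheta(x-y)\ge1$, then $\E[(V_x-x)_+]\le x\,e^{1-\vartheta(x-y)}$.
\item[(ii)] For each $M\ge1$ there is $c_M>0$, depending only on $M$, such that $\vartheta x\le c_M$ implies $\Pr[V_x>Mx]\ge0.9$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The mean is $s/\ell=x\alpha$. Since $\int_1^\infty e^{-v}dv/v<1$, we have $\alpha<1$ and $\vartheta(x-y)\le1+\ln(1/\alpha)$.

(ii) Since $x\ell=s/\alpha\le1/\alpha$, the probability is at least $\frac{\alpha}{\alpha+1}e^{-M/\alpha}$. By \eqref{eq:alpha}, $\alpha\to\infty$ as $\vartheta x\to0$.
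\end{proof}

\subsection{An Information Bound for All Estimators}

Let $\cS\subseteq\{1,\dots,t\}$ be the set of rounds in which one fixed agent is detected. For nonempty $S$ put $\mu_\cW(S)=A\cdot\Pr[\cS=S\mid\cW]$. On any regular graph, for nonempty $T=\{r_1<\dots<r_k\}$,
\begin{equation}\label{eq:mu}
\sum_{S\supseteq T}\mu_\cW(S)=q^k\prod_{i<k}p_{r_{i+1}-r_i}(\cW_{r_i},\cW_{r_{i+1}})\le\beta(T):=\prod_{i<k}\beta(r_{i+1}-r_i).
\end{equation}
Define
\[
Z(S)=\sum_{\emptyset\ne T\subseteq S}\eta^{-|T|}\beta(T),\qquad J=A\cdot\E\big[\min(1,d\,Z(\cS))\big].
\]
The next lemma says that $dJ$ acts as an upper bound on the sample size.

\begin{lemma}[Effective Sample Size]\label{lem:info}
Consider any regular graph with $A\ge100/(d\epsilon^2)$ nodes, any $\eta>0$, and $\epsilon\le1/5$. If a $t$-round estimator is $(d,\epsilon)$-accurate, then $dJ\ge1/(200\epsilon^2)$.
\end{lemma}
\begin{proof}
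Draw $n$ from the Poisson law with mean $\sigma A$, where $\sigma\in[\sigma_-,\sigma_+]$ and $\sigma_\pm=(1\pm2\epsilon)d$. Let $\Phi(Y)\in[0,1]$ be the probability, given $Y$ and $\cW$, that the estimator outputs more than $d$. By Chebyshev's inequality, $|n/A-\sigma|\le\epsilon d/2$ with probability at least $0.94$. On this event $n/A\in[d/2,2d]$. Since $(1-\epsilon)(1+1.5\epsilon)>1>(1+\epsilon)(1-1.5\epsilon)$, accuracy gives
\begin{equation}\label{eq:gap}
\E_{\sigma_+}[\Phi]-\E_{\sigma_-}[\Phi]\ge(2/3-0.06)-(1/3+0.06)>1/5 .
\end{equation}

Condition on $\cW$ and write $\mu=\mu_\cW$. The numbers $N_S$ of agents with detection set $S\ne\emptyset$ are independent Poisson variables with means $\sigma\mu(S)$, and $Y=\xi+\sum_SN_S\mathbf 1_S$. Hence
\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial\sigma}\E_\sigma[\Phi\mid\cW]=\sum_S\mu(S)\,\E_\sigma\big[\Phi(Y+\mathbf 1_S)-\Phi(Y)\mid\cW\big].
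\end{equation}
A Poisson variable $P$ satisfies $\E[P\psi(P)]=\E[P]\,\E[\psi(P+1)]$ for bounded $\psi$. We may apply this identity either to $N_S$ or to the variables $\xi_r$, $r\in S$, because the extra counts $\mathbf 1_S$ could have come from an agent or from noise. We make the first choice if $Z(S)>1/d$, and call such $S$ \emph{heavy}. We make the second choice for the remaining, \emph{light}, sets. Then \eqref{eq:deriv} equals $\E_\sigma[\Phi\Psi\mid\cW]$, where
\[
\Psi=\sum_{S\text{ heavy}}\Big(\frac{N_S}{\sigma}-\mu(S)\Big)+\sum_{S\text{ light}}\mu(S)\Big(\prod_{r\in S}\frac{\xi_r}{\eta}-1\Big).
\]
The two sums are independent and centered. The first has variance $\sum_{S\text{ heavy}}\mu(S)/\sigma$. Since $\E[\xi_r^2]/\eta^2=1+1/\eta$, the second has variance
\[
\sum_{S,S'\text{ light}}\mu(S)\mu(S')\sum_{\emptyset\ne T\subseteq S\cap S'}\eta^{-|T|}\le\sum_{S\text{ light}}\mu(S)Z(S),
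\]
where we summed over $S'$ using \eqref{eq:mu}. Averaging over $\cW$ and using $\sigma\ge d/2$ gives $\E_\sigma[\Psi^2]\le2J/d$. By Cauchy--Schwarz, the derivative of $\E_\sigma[\Phi]$ is at most $\frac12\sqrt{2J/d}$. Integrating over an interval of length $4\epsilon d$ and comparing with \eqref{eq:gap} gives $2\epsilon\sqrt{2dJ}\ge1/5$.
\end{proof}

The same proof applies to $\eta=0$ if every set is declared heavy, so that $J=A\cdot\Pr[\cS\ne\emptyset]$.

The quantity $Z$ is a sum over subsets, while the selection problem takes a maximum. Randomizing the rewards makes up for this difference.

\begin{lemma}[From Sums to Maxima]\label{lem:max}
Let $\lambda\ge2$, $h=\lambda+1$, and let $\zeta_1,\dots,\zeta_k$ be independent exponentials with mean $1$. For every real function $\phi$ on the subsets of $\{1,\dots,k\}$,
\[
\ln\sum_Te^{\phi(T)+\lambda|T|}\le\E\Big[\max_T\Big(\phi(T)+h\sum_{i\in T}\zeta_i\Big)\Big].
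\]
\end{lemma}
\begin{proof}
For $k=1$ we must show that $\ln(1+e^{z+\lambda})\le\E[(z+h\zeta_1)_+]$ for all real $z$. If $z+\lambda\ge0$, the right side is at least $z+\lambda+1$, which suffices. If $z+\lambda<0$, it equals $he^{z/h}\ge(h/e)e^{(z+\lambda)/h}\ge e^{z+\lambda}$, which also suffices.

For $k>1$, let $M_0$ and $M_1$ be the maxima of $\phi(T)+h\sum_{i\in T\setminus\{k\}}\zeta_i$ over sets without and with $k$, respectively. By induction and the case $k=1$, the left side is at most
\[
\ln\big(e^{\E M_0}+e^{\E M_1+\lambda}\big)\le\E\big[\max(\E M_0,\E M_1+h\zeta_k)\big]\le\E\big[\max(M_0,M_1+h\zeta_k)\big].
\]
The last step is Jensen's inequality, conditional on $\zeta_k$.
\end{proof}

\begin{lemma}[Sample Size on the Torus]\label{lem:J}
If $\eta$ and $d$ are below small constants and $1/d\le t\le A$, then $J\le Ct\,d^{c\theta}/D$.
\end{lemma}
\begin{proof}
Let $\lambda=L+C_0+\ln C_1$ and $h=\lambda+1$. Regard the fixed agent's detections as sites, with the barriers of Lemma \ref{lem:gaps} and fresh rewards $b+h\zeta_i$. This is the selection problem with parameters $(b,h)$, and $\vartheta=e^{-h/b}/h\ge c\theta$. Put $x=D/2$. We may assume that $x\ge2b$, so $x-b\ge D/4$.

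By Lemma \ref{lem:gaps}(i), $J\le A\cdot\Pr[\cS\ne\emptyset]\le Ct/D$. If $\vartheta(x-b)<1$, then $\theta D\le C$ and we are done. So assume that $\vartheta(x-b)\ge1$.

Suppose two consecutive elements of $T\subseteq\cS$ are $g$ rounds apart. Every gap between them is at most $g\le A$, so the highest barrier between them is at most $\ln g+C_0$. By \eqref{eq:heat}, it follows that $\eta^{-|T|}\beta(T)\le\exp(\lambda|T|-\operatorname{cost}(T))$. Condition on the detections and barriers, and apply Lemma \ref{lem:max} with $\phi(\emptyset)=0$ and $\phi(T)=-x-\operatorname{cost}(T)$ otherwise. This gives
\[
\E\big[\ln(1+e^{-x}Z(\cS))\big]\le\E\Big[\max_{\emptyset\ne T\subseteq\cS}(\operatorname{value}(T)-x)_+\Big],
\]
where an empty maximum is $0$.

A link between different $x$-blocks costs more than $x$. So the maximum is at most the sum of $(V-x)_+$ over the $x$-blocks that begin by round $t$, where $V$ is the largest value within the block. Whether a block begins by round $t$ is independent of its own barriers and rewards. Each block after the first follows a barrier higher than $x$, so the expected number of these blocks is at most
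\[
\Pr[\cS\ne\emptyset]+\E|\cS|\cdot\frac bx\le\frac{Ct}{AD}.
\]
By Corollary \ref{cor:game}(i), we conclude that $A\cdot\E[\ln(1+e^{-x}Z(\cS))]\le(Ct/D)\,x\,e^{-c\theta D}$.

Finally, $\ln(1+e^{-x}Z)/x$ is concave and increasing in $Z$, vanishes at $0$, and is at least $1$ at $Z=e^{2x}=1/d$. It is therefore at least $\min(1,dZ)$, and the lemma follows.
\end{proof}

\subsection{Real Agents Produce Bursts}

We now use the selection problem in the opposite direction. Individual detections have the fixed reward $L$, but the number of detections in a block is geometric. We therefore treat small blocks as sites with nearly exponential rewards.

Call an $x$-block of detections \emph{good} if it spans at most $e^{2x}$ rounds and contains a set with score at least $6x$.

\begin{lemma}[Good Blocks]\label{lem:good}
There are constants $x_*,c_*>0$ such that, if $\eta$ is below a small constant and $x_*\le x\le\min(c_*/\theta,\frac12\ln A)$, then an $x$-block is good with probability at least $1/2$.
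\end{lemma}
\begin{proof}
We may assume that $c_*\le1$ and $x_*,L\ge2b$. Let $y=\min(x,L)\ge2b$. Since $\ln x\le\ln(1/\theta)\le2L$ and $\ln x\le x$, we have $\ln x\le2y$. By Lemma \ref{lem:gaps}(ii), each gap inside the block satisfies $\ln g\le X+C_0$, and so $\kappa(g)\le X+2\ln X+C$.

\medskip\noindent\emph{Scores of $y$-blocks.}
Conditional on $X\le y$, integration against the density $b/v^2$ shows that $\kappa(g)$ has mean $\bar\kappa\le b\ln y+C_2$ and second moment at most $Cy$. Put $\lambda=L-b\ln y-C_2$. For small $\eta$ we have $L/2\le\lambda\le L$.

A $y$-block with $k$ detections, taken whole, has score at least $k\lambda-\Delta$, where $\Delta=|\sum_{i<k}(\kappa(g_i)-\bar\kappa)|$. Given $k$, its internal gaps are i.i.d. Hence $\E[\Delta^2]\le Cy\,\E[k]\le Cy^2$, and $\E[\Delta]\le Cy$.

Since $\Pr[k>j]=(1-b/y)^j$, we can write $k=\lceil-\zeta/\ln(1-b/y)\rceil\ge\zeta(y-b)/b$ with $\zeta$ exponential of mean $1$, independently for each $y$-block. The score of the $y$-block is then at least $h\zeta-\Delta$, where
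\[
h=\lambda(y-b)/b .
\]

\noindent\emph{Comparison with the selection problem.}
Treat the $y$-blocks as sites with rewards $y+h\zeta$. The barriers separating them are i.i.d.\ with tail $y/v$, independent of their contents. This is the selection problem with parameters $(y,h)$, and our $x$-block is its first $x$-block.

By Markov's inequality, if $x_*$ is large, the $x$-block has at most $x^2$ detections with probability at least $0.9$. Suppose it does. Then it spans at most $x^2e^{x+C_0}\le e^{2x}$ rounds. Take a set of sites with value $V_x$, and let $T$ be the union of these $y$-blocks. Two consecutive chosen sites with highest barrier $X^*\le x$ between them are at most $x^2e^{X^*+C_0}$ rounds apart. The corresponding $\kappa$ term is at most $X^*+C\ln x\le X^*+Cy$. Hence
\[
\score(T)\ge V_x-\sum(Cy+\Delta),
\]
with the sum over all $y$-blocks in the $x$-block. Without conditioning on the size of the $x$-block, the number of terms has mean $x/y$ and is independent of the terms. So the sum has mean at most $C_3x$, where $C_3$ does not depend on $c_*$ or $\eta$. It is at most $10C_3x$ with probability at least $0.9$.

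\medskip\noindent\emph{The value is large.}
If $y=L$, then $h/y=\lambda/b-\lambda/L\ge L/b-\ln L-C$ and $h\ge L^2/(4b)$. Thus $\vartheta=e^{-h/y}/h\le C\theta$, and $\vartheta x\le Cc_*$. If $y=x$, then $\vartheta x\le y/h\le4b/L$. In both cases, for small $c_*$ and $\eta$, Corollary \ref{cor:game}(ii) gives $V_x>(10C_3+6)x$ with probability at least $0.9$. A union bound over the three events completes the proof.
\end{proof}

\begin{lemma}[Burst Probabilities]\label{lem:flag}
Let $\eta$ be below a small constant, and let $t\le A$ exceed a large constant. In any given window:
\begin{enumerate}
\item[(i)] the rounds with $\xi_r\ge1$ contain a burst with probability at most $2w/t^2$;
\item[(ii)] the detections of a fixed agent contain a burst with probability at least $c\,w\,t^{-C\theta}/(A\ln t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A burst has $e^{\score(T)}\ge t^2$. So by a union bound, the probability is at most
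\[
t^{-2}\sum_{T\ne\emptyset}\eta^{|T|}e^{\score(T)}\le t^{-2}w\sum_{j\ge0}\Big(\sum_{g\ge1}e^{-\kappa(g)}\Big)^j\le\frac{2w}{t^2}.
\]

(ii) Let $x=\min(c_*/\theta,\frac1{100}\ln t)$, which we may assume exceeds a large constant. Let $k=\lceil(\ln t)/x\rceil\le101+\theta(\ln t)/c_*$. By Lemma \ref{lem:gaps}(i), the agent is detected in the first $\lfloor w/2\rfloor$ rounds of the window with probability at least $cw/(A\ln t)$. Restart the renewal process at the first such detection.

The barrier following an $x$-block is at most $2x$ with probability $1/2$, independently of the block. So by Lemma \ref{lem:good}, with probability at least $4^{-k}\ge ct^{-C\theta}$, the first $k$ blocks are all good and each is followed by a barrier at most $2x$.

On this event, choose a set with score at least $6x$ from each block. Consecutive sets are at most $2e^{2x}+e^{2x+C_0}\le e^{3x}$ rounds apart, so joining them loses at most $4x$. Their union has score at least $2kx\ge2\ln t$. The $k$ blocks span at most $ke^{3x}\le(1+\ln t)t^{0.03}\le w/2$ rounds, so this burst lies in the window.
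\end{proof}

\subsection{Correctness of the Burst Rate}

\begin{lemma}[Flag Count Variance Bound]\label{lem:var}
Under the assumptions of Lemma \ref{lem:flag}, if $\rho=n/A\ge1/t$, then $\Var[N]\le C\rho t/\ln t$.
\end{lemma}
\begin{proof}
Let $H$ be the number of windows in which a fixed agent is detected. By Lemma \ref{lem:gaps}(i), $\E[H]\le Ct/(A\ln t)$. By Lemma \ref{lem:flag}(i),
\[
\E[N]\le2/t+n\E[H]\le C\rho t/\ln t .
\]
Condition on the agent's first detection within window $i$, and let $j\ge2$. By \eqref{eq:heat}, the expected number of its detections in windows $i+j$ and $i+j+1$ is at most $C/(j-1)$. If we also condition on a detection in window $i+j$, this expectation is at least $G(w)\ge c\ln t$. So the agent is detected in window $i+j$ with probability at most $C/((j-1)\ln t)$. The sum over $2\le j\le K$ is $O(1)$, and hence $\E[H^2]\le C\,\E[H]$.

The Efron--Stein inequality \cite[Theorem 3.1]{BLM13} states that a function $N$ of independent inputs has variance at most $\sum_i\E[(N-N_i)^2]$, for any $N_i$ that does not depend on input $i$. We apply it given $\cW$. The inputs are each agent's walk with its detection coins, and the noise in each window. Deleting an agent changes $N$ by at most its value of $H$. For the noise in a window, we let $N_i$ count the other flagged windows. This gives
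\[
\E\big[\Var[N\mid\cW]\big]\le n\E[H^2]+\E[N].
\]
The other agents are independent and uniform at the start of every window. So the probability that window $i$ is flagged, given $\cW$, depends only on the observer's steps in that window. These probabilities are independent variables in $[0,1]$, and therefore $\Var[\E[N\mid\cW]]\le\E[N]$. Adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}[Burst Rate Accuracy Bound]\label{lem:acc}
There is a constant $C_4$ with the following property. Under the assumptions of Lemma \ref{lem:flag}, let $\rho=n/A$ satisfy $1/\rho\le t\le\rho^{-10}$. If
\[
C_4\,t^{C_4\theta}\sqrt{\frac{\ln t}{\rho t}}\le\epsilon\le1,
\]
then Algorithm \ref{alg:burst} returns $\tilde d\in[(1-\epsilon)\rho,(1+\epsilon)\rho]$ with probability at least $2/3$.
\end{lemma}
\begin{proof}
Define $\mu_\cW$ for a single window. By inclusion--exclusion it is determined by the equality in \eqref{eq:mu}. Since $2w<\sqrt A$, the transition probabilities there are the same on the torus as on $\mathbb Z^2$. So $f(\sigma)$ is the flagging probability when, given $\cW$, each nonempty detection set $S$ occurs an independent Poisson$(\sigma\mu_\cW(S))$ number of times.

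On the torus, given $\cW$, the number of agents detected in the window is binomial with parameters $n$ and some $p\le w/A$. This law is within total variation distance $np^2$ of the Poisson law with the same mean. Given their number, the detection sets have the same law in both models. Hence
\begin{equation}\label{eq:bias}
|\E[N/K]-f(\rho)|\le\rho w^2/t .
\end{equation}

Flagging is monotone in $Y$, so $f$ is nondecreasing. For $\sigma\le2\rho\le2t^{-1/10}$, a window is flagged with probability at most $2w/t^2+\sigma w\le1/2$, whatever $\cW$ is. Adding a set $S$ that contains a burst always flags it. Apply \eqref{eq:deriv} to the indicator of flagging, and keep only these sets $S$. By Lemma \ref{lem:flag}(ii),
\begin{equation}\label{eq:slope}
f'(\sigma)\ge c\,w\,t^{-C\theta}/\ln t\qquad(0<\sigma\le2\rho).
\end{equation}

By Lemma \ref{lem:var}, Chebyshev's inequality, \eqref{eq:bias}, and $K\ge t/(2w)$, with probability at least $2/3$,
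\[
|N/K-f(\rho)|\le Cw\sqrt{\frac{\rho}{t\ln t}}+\frac{\rho w^2}{t}\le Cw\sqrt{\frac{\rho}{t\ln t}} .
\]
For large $C_4$, this is smaller than $\epsilon\rho$ times the bound in \eqref{eq:slope}. Then $f((1-\epsilon)\rho)<N/K<f((1+\epsilon)\rho)$, which gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $t'=\max(t,\lceil1/d\rceil)\le A$. A $t$-round estimator is also a $t'$-round estimator, so Lemmas \ref{lem:info} and \ref{lem:J} give $t'\ge cD\epsilon^{-2}d^{-1-c\theta}$. For small $d_0$ the right side exceeds $\lceil1/d\rceil$, and so $t'=t$.

(b) Let $t=\lceil C_5D\epsilon^{-2}d^{-1-C_5\theta}\rceil$, where $C_5=10\max(C_4,C_4^2)$. Since $\epsilon\ge d$, for small $\eta_0$ and $d_0$ we have $2/d\le t\le d^{-5}\le(2d)^{-10}$. So $1/\rho\le t\le\rho^{-10}$ for every $\rho\in[d/2,2d]$. Moreover,
\[
C_4^2\,t^{2C_4\theta}\,\frac{\ln t}{\rho t}\le C_4^2\,d^{-10C_4\theta}\,\frac{10D}{dt}\le\epsilon^2 .
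\]
Lemma \ref{lem:acc} now applies.
\end{proof}

Let $t^*(d,\epsilon,\eta)$ be the least $t$ for which some $t$-round estimator is $(d,\epsilon)$-accurate on all two-dimensional tori with $A\ge t$.

\begin{corollary}[Noise Threshold]\label{cor:threshold}
Fix $q$. Let $d\to0$, and let $\epsilon\in[d,1/5]$ and $\eta\in(0,\eta_0]$ depend on $d$. Then $t^*(d,\epsilon,\eta)=O(t^*(d,\epsilon,0))$ if and only if
\[
\eta=O\left(\left(\frac{\ln\ln(1/d)}{\ln(1/d)}\right)^{\pi/q}\right).
\]
\end{corollary}
\begin{proof}
First, $t^*(d,\epsilon,0)=\Theta(D/(d\epsilon^2))$. The lower bound follows from the $\eta=0$ case of Lemma \ref{lem:info} and Lemma \ref{lem:gaps}(i), exactly as in the proof of Theorem \ref{thm:main}(a). The upper bound follows from Theorem \ref{thm:main}(b), since the observer can add noise of a very small rate itself.

By Theorem \ref{thm:main}, the ratio $t^*(d,\epsilon,\eta)/t^*(d,\epsilon,0)$ thus lies between $ce^{c\theta D}$ and $Ce^{C\theta D}$. It is bounded if and only if $\theta D$ is. Finally, $\theta$ is increasing in $\eta$, and at $\eta=M(\ln D/D)^b$ with $M$ fixed, $\theta D\to M^{1/b}/b$.
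\end{proof}

\section{Lower Bounds on Other Regular Topologies}\label{sec:other}

\subsection{From Re-collision Bounds to Sensitivity to Noise}

Section 4 of \cite{MSL17} measures local mixing by $B(t)=\sum_{m=0}^t\beta(m)$, and shows that the encounter rate is accurate when $B(t)$ is small. With noise, a small $B(t)$ gives a lower bound instead.

\begin{theorem}[Strong Local Mixing Limits Noise Tolerance]\label{thm:other}
Let $d\le1$ and $\epsilon\le1/5$. Suppose a $t$-round estimator is $(d,\epsilon)$-accurate on a regular graph with $A\ge100/(d\epsilon^2)$ nodes.
\begin{enumerate}
\item[(a)] If $0<\eta\le1$ and $B(t)\le B$, then
\[
t\ge\frac{1}{600\,\epsilon^2d^{1+\gamma}},\qquad\text{where }\gamma=\frac{\ln(1+1/(2B))}{\ln(1+1/\eta)}.
\]
\item[(b)] If $\eta\ge2\sum_{m=1}^t\beta(m)^2$, then $t\ge\eta/(400\,\epsilon^2d^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $a=1/(2B)\le1/2$, and note that $\gamma\le1$. For nonempty $S$ we have $Z(S)\le(1+1/\eta)^{|S|}$, so
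\[
\min(1,dZ(S))\le(dZ(S))^\gamma\le d^\gamma(1+a)^{|S|}\le d^\gamma\,\frac{1+a}{a}\sum_{\emptyset\ne T\subseteq S}a^{|T|}.
\]
By \eqref{eq:mu},
\[
J\le d^\gamma\,\frac{1+a}{a}\sum_{T\ne\emptyset}a^{|T|}\beta(T)\le d^\gamma(1+a)\,t\sum_{j\ge0}(aB)^j\le3td^\gamma .
\]
(b) By \eqref{eq:mu},
\[
J\le dA\cdot\E[Z(\cS)]\le d\sum_{T\ne\emptyset}\eta^{-|T|}\beta(T)^2\le\frac{dt}{\eta}\sum_{j\ge0}2^{-j}=\frac{2dt}{\eta}.
\]
In both cases Lemma \ref{lem:info} finishes the proof.
\end{proof}

\subsection{Comparison with the Two-Dimensional Torus}

We keep the assumptions of Theorem \ref{thm:other} and go through the graphs considered in \cite{MSL17}.

\paragraph{Complete graphs.} Here $\beta(m)\le1/(A-1)$ for $m\ge1$. For $t\le A$ and $\eta\ge4/A$, part (b) gives $t=\Omega(\eta/(d\epsilon)^2)$.

\paragraph{Higher-dimensional tori, expanders, and hypercubes.} By \cite[Section 4]{MSL17}, $B(t)$ is bounded for $t\le A$ on tori of fixed dimension at least $3$ and on regular expanders with a fixed two-sided spectral gap. It is bounded for $t\le\sqrt A$ on hypercubes. In these ranges, part (a) gives $t=\Omega(\epsilon^{-2}d^{-1-\gamma})$, with $\gamma$ of order $1/\ln(1/\eta)$ for small $\eta$.

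\paragraph{Rings.} The initial offset between an agent and the observer is uniform. So $J\le A\cdot\Pr[\cS\ne\emptyset]$ is at most the expected number of nodes visited by their relative position, which is $O(\sqrt t)$. Lemma \ref{lem:info} gives $t=\Omega(\epsilon^{-4}d^{-2})$.

\medskip
On the two-dimensional torus, the exponent of $1/d$ exceeds $1$ by only $O(\eta^{q/\pi}/\ln(1/\eta))$. So for each family above, in the stated range of $t$, fix $\epsilon$ and a sufficiently small $\eta>0$. As $d\to0$, Algorithm \ref{alg:burst} on the two-dimensional torus is faster by a power of $1/d$ than every estimator on that family.

\section{Discussion and Future Work}\label{sec:future}

\subsection{Sharper Bounds}

Theorem \ref{thm:main} determines the excess exponent up to a constant factor for small $\eta$. At the other extreme, $\sum_{m=1}^A\beta(m)^2=O(1)$ on the two-dimensional torus. So once $\eta$ exceeds a large constant, Theorem \ref{thm:other}(b) shows that $\Omega(\eta/(d\epsilon)^2)$ rounds are needed there too. We have not shown that the exponent of $1/d$ converges for each fixed $\eta$, nor found the noise rate at which it reaches $2$. We also leave open the optimal dependence on the failure probability, and a matching upper bound for $\epsilon<d$.

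\subsection{Extensions to the Model}

Algorithm \ref{alg:burst} is calibrated using $q$ and $\eta$, and we count its rounds rather than its memory or computation. It would be interesting to know whether an agent with unknown sensor parameters, or with only a few counters, can reach the same threshold. Such a result would help in judging whether real insects could use repeated contacts to filter out false ones.

\end{document}
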